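# Optimal rounding for channel interconversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oufkir, Yao and Berta showed that the strong converse exponent for converting one classical channel into another is the same under shared randomness, entanglement and non-signaling assistance. We determine how far this agreement extends beyond the exponent, for classical channels over finite alphabets. Under the total variation distance, shared randomness always attains half of the one-shot non-signaling success probability, and this constant is optimal. Under the purified distance, no constant factor is possible: if shared randomness or entanglement attains fidelity at most $\sigma$, the supremum of the non-signaling fidelity is exactly $\inf_{\lambda>0}(\sigma+\lambda)\ln(1+1/\lambda)$, which behaves as $\sigma\ln(1/\sigma)$ for small $\sigma$. We find the corresponding exact curve for every Rényi order in $[1/2,1)$. The gap also occurs for memoryless channels. For an explicit pair of erasure channels and an interval of rates above capacity, we determine all three optimal fidelities up to constant factors, and non-signaling assistance beats entanglement by a power of the blocklength.

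## 1 Overview

**Introduction.** Channel interconversion asks for the simulation of a target channel $T$ by a resource channel $W$. With shared randomness, the optimal rate is the ratio of the capacities [1]. Above this rate the success probability decays exponentially, and Oufkir, Yao and Berta [2] determined the exponent. For classical channels they treat the total variation (TV) distance, the purified distance and Rényi-based measures of order $\alpha\in(0,1)$. In each case, shared randomness (SR), entanglement (EA) and non-signaling (NS) assistance give the same exponent.

At blocklength $n$, their bounds leave a factor $\exp(O(n^{3/4}\sqrt{\log n}))$ between these forms of assistance. When one channel is noiseless, much more is known: NS schemes can be rounded to SR schemes at the cost of a factor $1-1/e$, both for coding [3] and for simulation [4]. We find the best possible statement of this kind when both channels are noisy.

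**Overview of results.** For all finite classical channels $W$ and $T$, we prove (Theorem 3)
$$\mathrm{Succ}^{\rm SR}_{\rm TV}(W\to T)\ge\tfrac12\,\mathrm{Succ}^{\rm NS}_{\rm TV}(W\to T),$$
and the constant cannot be improved. For the optimal fidelities, which determine the purified distance, we prove (Theorem 4)
$$F^{\rm NS}\le\inf_{\lambda>0}\,(F^{\rm SR}+\lambda)\ln(1+1/\lambda).$$
This bound is optimal at every value of $F^{\rm SR}$, and it remains optimal when $F^{\rm SR}$ is replaced by $F^{\rm EA}$.

We then take $W$ to be the binary erasure channel with erasure probability $1/2$, and $T$ to be a noiseless bit in parallel with $W$. For $W^{\times n}\to T^{\times\lceil rn\rceil}$ with $1/3<r<1/2$, we prove (Theorem 7)
$$F^{\rm NS}=\Theta(e^{-nE(r)}),\qquad F^{\rm SR},\,F^{\rm EA}=\Theta(n^{-\gamma}e^{-nE(r)}),\qquad \gamma=\tfrac12\log_2\tfrac{1-r}{r},$$
where $E(r)$ is the exponent of [2]. Thus the independence of the assistance found in [2] extends to polynomial prefactors under the TV distance, but not under the purified distance.

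| Measure | Supremum of NS success when SR success is at most $\sigma$ | Same supremum with EA in place of SR |
|---|---|---|
| Total variation | $\min\{2\sigma,1\}$ | not determined |
| Fidelity; Rényi $\alpha\in[\frac12,1)$ | $\Phi_{(1-\alpha)/\alpha}(\sigma)$, see (1) | yes |
| Rényi $\alpha\in(0,\frac12)$ | $(1+o(1))\,\sigma\ln(1/\sigma)$ as $\sigma\to0$ | to leading order |

**Technical challenges.** The information carried by a noisy channel fluctuates. An NS scheme can match each level of this fluctuation with a level of the target, while a digital code fixes its rate in advance. A rounding scheme must therefore randomize its rate, and sharp constants leave no room for discretizing information densities. A converse must exclude codes that serve many levels at once, even when the decoders for different levels are incompatible quantum measurements.

**Technical contributions.** Our achievability proof uses Poisson matching [5], with a decoding rule chosen as an equilibrium of a symmetric game. The Lagrange multipliers of the equilibrium supply the codebook distribution, and the NS scheme enters as a deviation from the equilibrium. Our EA converses replace the first level at which the message becomes decodable by an increasing family of operators $U(U+\eta)^{-1}$.

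**Related results.** Oufkir and Berta [6] determined the second-order NS conversion rate at fixed TV error for channels of positive dispersion, and separated it from the SR rate in an example. They point out that [3, 4] give no rounding for a general noisy resource, and suggest Poisson matching as a possible tool. Our rounding keeps the blocklength and loses in success probability, so it is consistent with their separation. The idea that one encoder cannot be optimal at several noise levels underlies the converse of Kochman, Ordentlich and Polyanskiy [7], whose argument is entropic. Our one-shot examples are built from subset channels in the spirit of [8, 3, 4]. The TV example is a version of Levine's two-player hat game [9].

**Outline.** Sections 2 and 3 give the tools and definitions. Section 4 treats one-shot conversion, Section 5 treats the memoryless example, and Section 6 concludes.

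## 2 Preliminaries

Channel alphabets and Hilbert spaces are finite, and $[K]=\{1,\dots,K\}$. We write $\{R>c\}$ for a spectral projector. The function $u\mapsto u/(u+\eta)$ is operator monotone for $\eta>0$. If $\langle\cdot\rangle$ is a positive linear functional and $C\ge0$, then $O\mapsto\langle O^\dagger CO\rangle^{1/2}$ is a seminorm and $|\langle CO\rangle|^2\le\langle C\rangle\langle O^\dagger CO\rangle$.

**Lemma 1** (Poisson matching [5, Lemma 1]). *Let $\mu$ be a $\sigma$-finite measure on a Polish space. From one common random object, one can extract a sample $U_p\sim p\mu$ for every probability density $p$, so that for any two densities $p,q$,*
$$\Pr[U_q=U_p\mid U_p]\ge\frac{q(U_p)}{q(U_p)+p(U_p)}\quad\text{almost surely.}$$

The *list channel of density $p$* on $\mathcal X$, where $p|\mathcal X|$ is a positive integer and $p<1$, maps $x$ to a uniformly random subset of size $p|\mathcal X|$ containing $x$.

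**Lemma 2.** *Let $Y$ be a uniform subset of $\mathcal X$ of size $p|\mathcal X|$, and let $\{D_Y(z)\}_z$ be a POVM for each $Y$. Put $\Delta_x(z)=\mathbb E[D_Y(z)\mid x\in Y]-\mathbb E[D_Y(z)]$. Then $\sum_{x,z}\Delta_x(z)^2\le1/p$.*

*Proof.* The variables $\xi_x=\mathbf 1\{x\in Y\}-p$ have a Gram matrix of norm $p(1-p)|\mathcal X|/(|\mathcal X|-1)\le p$. Since $\mathbb E[\xi_xD_Y(z)]=p\Delta_x(z)$, every vector $\phi$ satisfies
$$p^2\sum_x\|\Delta_x(z)\phi\|^2\le p\,\mathbb E\|D_Y(z)\phi\|^2\le p\,\mathbb E\,\phi^\dagger D_Y(z)\phi .$$
Summing over $z$ finishes the proof. ∎

## 3 Problem formulation

Let $W_{Y|X}$ and $T_{Z|S}$ be classical channels. An NS scheme is a channel $N(x,z|s,y)$ whose marginal $N(x|s)$ does not depend on $y$ and whose marginal $N(z|y)$ does not depend on $s$. It synthesizes
$$(N\circ W)_s(z)=\sum_{x,y}N(x,z|s,y)W(y|x).$$
An SR scheme is a mixture of deterministic encoder–decoder pairs. An EA scheme has the form $N(x,z|s,y)=\mathrm{Tr}[\rho_{s,x}D_y(z)]$. Here $D_y$ is a POVM, $\rho_{s,x}\ge0$, and $\sum_x\rho_{s,x}=\rho$ is a state independent of $s$. We have $\mathrm{SR}\subset\mathrm{EA}\subset\mathrm{NS}$.

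As in [2], for a class $\mathcal A$ of schemes and $\alpha\in(0,1)$, let
$$\mathrm{Succ}^{\mathcal A}_{\rm TV}=\sup_{N\in\mathcal A}\min_s\sum_z\min\{T_s(z),(N\circ W)_s(z)\},\qquad \mathrm{Succ}^{\mathcal A}_{\alpha}=\sup_{N\in\mathcal A}\min_sS_\alpha(T_s,(N\circ W)_s),$$
where
$$S_\alpha(P,Q)=e^{-D_\alpha(P\|Q)}=\Big(\sum_zP(z)^\alpha Q(z)^{1-\alpha}\Big)^{1/(1-\alpha)}$$
is concave in $Q$. The optimal fidelity is $F^{\mathcal A}=\mathrm{Succ}^{\mathcal A}_{1/2}$. The success probability under the purified distance is $1-\sqrt{1-F^{\mathcal A}}$, which lies between $F^{\mathcal A}/2$ and $F^{\mathcal A}$.

## 4 One-shot conversion

**Theorem 3.** *All finite classical channels $W,T$ satisfy $\mathrm{Succ}^{\rm SR}_{\rm TV}\ge\frac12\mathrm{Succ}^{\rm NS}_{\rm TV}$. For every $\sigma\in(0,1]$ and $\varepsilon>0$, some pair has $\mathrm{Succ}^{\rm NS}_{\rm TV}\ge\sigma$ and $\mathrm{Succ}^{\rm SR}_{\rm TV}\le\sigma/2+\varepsilon$.*

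For $\kappa>0$, define
$$\Phi_\kappa(\sigma)=\inf_{\lambda>0}\int_0^1\Big(\frac{\sigma^\kappa+\lambda}{v^\kappa+\lambda}\Big)^{1/\kappa}dv. \tag{1}$$

**Theorem 4.** *Let $\alpha\in(0,1)$, $\kappa=(1-\alpha)/\alpha$, $\sigma\in(0,1]$ and $\mathcal A\in\{\mathrm{SR},\mathrm{EA}\}$. With the supremum over finite classical channels,*
$$\Phi_\kappa(\sigma)\le\sup_{W,T}\big\{\mathrm{Succ}^{\rm NS}_\alpha:\ \mathrm{Succ}^{\mathcal A}_\alpha\le\sigma\big\}\le\Phi_{\min\{\kappa,1\}}(\sigma).$$
*The bounds coincide for $\alpha\ge1/2$. For every fixed $\alpha$, both are $(1+o(1))\,\sigma\ln(1/\sigma)$ as $\sigma\to0$.*

The last assertion is elementary. For $v\ge\sigma$ the integrand in (1) is at least $\sigma/v$, which gives the lower estimate. For the upper estimate, take $\lambda^{1/\kappa}=\sigma/\ln(1/\sigma)$ and use $(v^\kappa+\lambda)^{-1/\kappa}\le\min\{\lambda^{-1/\kappa},1/v\}$.

Letting $\lambda\to\infty$ shows that $\Phi_\kappa\le1$. Moreover, $\Phi_\kappa^\kappa$ is concave and nondecreasing in $\sigma^\kappa$, so $\Phi_\kappa$ is continuous for $\sigma>0$.

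The converse parts of the two theorems are examples on which SR or EA schemes perform badly. The achievability parts round an arbitrary NS scheme.

### 4.1 Converse

#### 4.1.1 Total variation distance

Let $M\ge3$, $p=1/M$ and $q=1/(M-1)$. Let $S\subset[K]$ contain each point independently with probability $q$, and take $K$ so large that $\Pr[|S|<K/M]\le1/M$.

The target maps a set $s\subset[K]$ with $|s|\ge K/M$ to a uniform element of $s$. The resource acts with probability $\sigma$ as the list channel of density $p$ on $[MK]$, and otherwise outputs an erasure symbol.

**The NS scheme.** Let $\mathsf u$ be the uniform distribution on $[K]$, and choose $x$ uniformly. Draw $z$ from $T_s$ if $x$ is in the received list, from $(M\mathsf u-T_s)/(M-1)$ if it is not, and from $\mathsf u$ after an erasure. The marginal of $z$ is always $\mathsf u$, so the scheme is NS. Its success probability is at least $\sigma$.

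**SR schemes.** Fix a deterministic decoder $D$, and let $Y$ be a uniform list. Put
$$P(z|x)=\Pr[D(Y)=z\mid x\in Y],\qquad \bar P(z)=\Pr[D(Y)=z].$$
We claim that
$$\mathbb E\max_xP(S|x)\le\frac M{2M-3}+6q^{1/4}. \tag{2}$$
The overlap with $T_s$ is at most the probability that the output lies in $s$. Averaging over admissible $S$ and over the shared randomness, (2) gives
$$\mathrm{Succ}^{\rm SR}_{\rm TV}\le\frac{M}{M-1}\Big(\frac{\sigma M}{2M-3}+6q^{1/4}+q\Big),$$
which tends to $\sigma/2$ as $M\to\infty$.

To prove (2), let $d_{xz}=(P(z|x)-\bar P(z))_+$. Then $\sum_zd_{xz}\le1$, so Lemma 2 gives $\sum_x(\sum_zd_{xz}^2)^2\le M$. Let $S_z=\mathbf 1\{z\in S\}$, $\xi_z=S_z-q$ and $h=\max_{x,z}d_{xz}S_z$. Define
$$O_x=\sum_{z\ne z'}d_{xz}d_{xz'}\xi_z\xi_{z'},\qquad R_x=\sum_{z\ne z'}d_{xz}^2d_{xz'}^2S_zS_{z'},\qquad H_x=\sum_zd_{xz}^2S_z .$$
By independence, $\mathbb E\sum_xO_x^2\le2q^2M\le4q$ and $\mathbb E\sum_xR_x\le2q$. From $H_x(H_x-h^2)\le R_x$ we get $H_x\le h^2+\sqrt{R_x}$. Since $\xi_z^2\le S_z+q^2$,
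$$\Big(\sum_zd_{xz}\xi_z\Big)^2\le h^2+\sqrt{R_x}+q^2+|O_x| .$$
Now $P(S|x)\le\bar P(S)+q+\sum_zd_{xz}\xi_z$. Jensen's inequality therefore gives
$$\mathbb E\max_xP(S|x)\le\mathbb Eh+3q+(2q)^{1/4}+(4q)^{1/4}\le\mathbb Eh+6q^{1/4}.$$

It remains to bound $\mathbb Eh$. Let $\omega_z=\max_xP(z|x)$, and relabel so that $\omega_1\ge\omega_2\ge\cdots$. The list $Y$ misses any $t\le K$ given points with probability at least $(1-K/(MK-K))^t=(1-q)^t$. The events $D(Y)=z$ are disjoint, so
$$\sum_{z\le t}\omega_z\le M\big(1-(1-q)^t\big)=\sum_{z\le t}Mq(1-q)^{z-1}.$$
Summation by parts yields
$$\mathbb Eh\le\sum_zq(1-q)^{z-1}\omega_z\le Mq^2\sum_{z\ge1}(1-q)^{2(z-1)}=\frac M{2M-3}.\qquad∎$$

#### 4.1.2 Purified distance and Rényi measures

Fix integers $L,M\ge2$ and a distribution $(b_k)_{k\in[L]}$. The resource has input alphabet $[M^L]$. It picks a uniform level $j\in[L]$, and outputs $j$ together with the output $Y$ of the list channel of density $M^{-j}$. The target has input $s=(s_1,\dots,s_L)$ with $s_k\in[M^k]$. It outputs $(k,s_k)$ with probability $b_k$.

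**The NS scheme.** Choose $x$ uniformly. On receiving $(j,Y)$, output $(j,s_j)$ if $x\in Y$, and otherwise output $j$ with a uniform element of $[M^j]\setminus\{s_j\}$. The second component is uniform for every fixed $Y$, so the scheme is NS. It produces each $(k,s_k)$ with probability $1/L$. Hence
$$\mathrm{Succ}^{\rm NS}_\alpha\ge\Big(\frac1L\sum_k(Lb_k)^\alpha\Big)^{1/(1-\alpha)}. \tag{3}$$

**EA schemes.** Let $v_k=(L-k+1)/L$ be the probability that $j\ge k$. The next lemma shows that entanglement does essentially no better than betting on one level in advance.

**Lemma 5.** *For an EA scheme and uniform $s$, let $w_k$ be the probability of the output $(k,s_k)$. Then $\sum_kw_k/v_k\le1+2L\zeta$, where $\zeta=(L+3)M^{-1/4}$.*

*Proof.* For operator-valued functions of $(s,x)$, put $\langle O\rangle=\mathbb E_s\sum_x\mathrm{Tr}[\rho_{s,x}O]$. Let $\Delta_{j,x}(z)$ be the operators of Lemma 2 for the decoder $D_{j,Y}$. With $\eta=M^{-1/2}$, set
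$$U_\ell(x)=\sum_{j\le\ell}\sum_z\Delta_{j,x}(z)^2,\qquad \Pi_\ell=U_\ell(U_\ell+\eta)^{-1}.$$
Then $0=\Pi_0\le\Pi_1\le\dots\le\Pi_L\le1$. The numbers $\mu_\ell=\langle\Pi_\ell-\Pi_{\ell-1}\rangle$ are therefore nonnegative and sum to at most $1$.

Fix $j,k\in[L]$, and let
$$C=\sum_{i\ge k}\mathbb E[D_{j,Y}(i,s_i)\mid x\in Y],\qquad \bar C=\sum_{i\ge k}\mathbb E[D_{j,Y}(i,s_i)].$$
Both lie between $0$ and $1$. Since $\bar C$ does not depend on $x$, we have $\langle\bar C\rangle\le1/M$. Also,
$$\|\Delta_{j,x}(z)(1-\Pi_j)\|^2\le\|\eta^2U_j(U_j+\eta)^{-2}\|\le\eta .$$
It follows that
$$|\langle C(1-\Pi_j)\rangle|\le M^{-1/2}+L\sqrt\eta. \tag{4}$$
For $\ell<k$, we use $\rho_{s,x}\le\rho$, $\mathbb E_sC\le M^{-k}$, $\Pi_\ell^2\le U_\ell/\eta$ and Lemma 2 to obtain
$$|\langle C\Pi_\ell\rangle|^2\le\langle\Pi_\ell C\Pi_\ell\rangle\le M^{-k}\sum_x\mathrm{Tr}[\rho\,\Pi_\ell(x)^2]\le\frac{2M^{\ell-k}}\eta\le2M^{-1/2}. \tag{5}$$

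If $j<k$, then (4) and (5) give $\langle C\rangle\le\zeta$. If $j\ge k$, insert $1=(1-\Pi_j)+(\Pi_j-\Pi_{k-1})+\Pi_{k-1}$ to get
$$\langle C\rangle\le\zeta+\sqrt{\langle C\rangle(\mu_k+\dots+\mu_j)} .$$
In both cases $\langle C\rangle\le2\zeta+\sum_{k\le\ell\le j}\mu_\ell$. Averaging over $j$ gives
$$\sum_{i\ge k}w_i\le2\zeta+\sum_{\ell\ge k}\mu_\ell v_\ell .$$
Multiply by $1/v_k-1/v_{k-1}\ge0$, with $1/v_0:=0$, and sum over $k$. ∎

Jensen's inequality, Hölder's inequality and Lemma 5 now give
$$\mathrm{Succ}^{\rm EA}_\alpha\le\sup_{N\in\rm EA}\Big(\sum_k(b_kv_k^\kappa)^\alpha(w_k/v_k)^{1-\alpha}\Big)^{\frac1{1-\alpha}}\le(1+2L\zeta)\Big(\sum_kb_kv_k^\kappa\Big)^{1/\kappa}. \tag{6}$$
Take $b_k\propto b(v_k)$ for a continuous positive density $b$ on $[0,1]$. Let $M\to\infty$ and then $L\to\infty$. The bounds (3) and (6) converge respectively to
$$\sigma_{\rm NS}=\Big(\int b^\alpha\Big)^{1/(1-\alpha)},\qquad \sigma_{\rm EA}=\Big(\int b(v)v^\kappa dv\Big)^{1/\kappa}.$$

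Choose $b(v)=Z^{-1}(v^\kappa+\lambda)^{-1-1/\kappa}$, where $Z$ normalizes, and put $J=\int_0^1(v^\kappa+\lambda)^{-1/\kappa}dv$. Then $\sigma_{\rm EA}^\kappa+\lambda=J/Z$, and so
$$\sigma_{\rm NS}=J(J/Z)^{1/\kappa}\ge\Phi_\kappa(\sigma_{\rm EA}).$$
As $\lambda$ ranges over $(0,\infty)$, the value $\sigma_{\rm EA}$ covers $(0,(1+\kappa)^{-1/\kappa})$. The choice $b=1$ gives $\sigma_{\rm EA}=(1+\kappa)^{-1/\kappa}$ and $\sigma_{\rm NS}=1$. Since $\Phi_\kappa$ is continuous and at most $1$, this proves the lower bound of Theorem 4 for EA, and hence for SR. ∎

### 4.2 Achievability

Both rounding bounds follow from one proposition. It says that the sender may attempt to simulate any channel $A$. The resulting success probability $v$, tested against a given convex function under the NS output, is then no worse than a uniform random variable.

**Proposition 6.** *Let $N$ be an NS scheme, $P_S$ a distribution, $\psi:[0,1]\to\mathbb R$ continuous and convex, and $\varepsilon\in(0,1)$. There are a positive distribution $Q$ on $\mathcal Z$ and a continuous function $G:[0,\infty)\to(0,1]$ with the following property. For every channel $A_{Z|S}$, setting $v(s,z)=G(A_s(z)/Q(z))$:*

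1. *some SR scheme $N'$ satisfies $(N'\circ W)_s(z)\ge(1-\varepsilon)^2A_s(z)v(s,z)$ for all $s,z$;*
2. $\displaystyle\sum_{s,z}P_S(s)(N\circ W)_s(z)\,\psi(v(s,z))\le\int_0^1\psi$.

*Proof.* Let $P_X(x)=\sum_sP_S(s)N(x|s)$, and discard inputs of probability zero. Let $I=[\varepsilon,1+|\mathcal Z|/\varepsilon]$.

**The equilibrium.** A *score* is a family $\nu=(\nu_{x,y})$ of probability measures on $I$. Define
$$m_y(\nu)=\sum_xP_X(x)\int g\,d\nu_{x,y}(g),\qquad L_\nu=\sum_{x,y}P_X(x)W(y|x)\,\nu_{x,y},$$
$$G_\nu(f)=\int\frac g{g+f}\,dL_\nu(g),\qquad \Psi(\nu',\nu)=\int\psi(G_\nu(f))\,dL_{\nu'}(f).$$
Call $\nu$ feasible if $m_y(\nu)\le1$ for all $y$. The feasible scores form a nonempty convex set that is compact under weak convergence. The function $\Psi$ is affine in $\nu'$. It is jointly continuous, because weak convergence of $\nu$ implies uniform convergence of $G_\nu$ on $I$.

The best-response correspondence thus has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem, there is a feasible $\nu$ with $\Psi(\nu',\nu)\le\Psi(\nu,\nu)$ for all feasible $\nu'$.

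Let $g,g'\sim L_\nu$ and $e,e'\sim\mathrm{Exp}(1)$ be independent. The rank $V=\Pr[e'/g'<e/g\mid e,g]$ is uniform on $[0,1]$, and $\mathbb E[V\mid g]=G_\nu(g)$. Jensen's inequality gives $\Psi(\nu,\nu)\le\int_0^1\psi$.

The score concentrated at $\varepsilon$ is strictly feasible. By Lagrange duality, there are $\eta_y\ge0$ such that every score $\nu'$, feasible or not, satisfies
$$\Psi(\nu',\nu)\le\int_0^1\psi+\sum_y\eta_y\big(m_y(\nu')-1\big). \tag{7}$$
Let $Q_Y$ be the distribution proportional to $(\eta_y)$, or any distribution if all $\eta_y$ vanish. Define
$$Q_0(z)=\sum_yQ_Y(y)N(z|y),\qquad Q=(1-\varepsilon)Q_0+\frac\varepsilon{|\mathcal Z|},\qquad G(t)=G_\nu\big(\varepsilon+(1-\varepsilon)^2t\big).$$

**Proof of 2.** The function $f(s,z)=\varepsilon+(1-\varepsilon)^2A_s(z)/Q(z)$ takes values in $I$. As observed in [2, Appendix E], $P_S(s)N(x,z|s,y)/P_X(x)$ is a distribution on $(s,z)$ for each $(x,y)$. Let $\nu'_{x,y}$ be the law of $f$ under this distribution. Then $\Psi(\nu',\nu)$ is the left side of 2. Since $N$ is non-signaling,
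$$\sum_yQ_Y(y)m_y(\nu')=\sum_{s,z}P_S(s)Q_0(z)f(s,z)\le\varepsilon+(1-\varepsilon)=1 .$$
The last sum in (7) is therefore nonpositive, which proves 2.

**Proof of 1.** Write $\nu_{x,y}$ as the law of $g_y(x,\omega)$ for uniform $\omega\in[0,1]$. Apply Lemma 1 on $\mathcal X\times[0,1]\times\mathcal Z$ with $\mu=P_X\times\mathrm{Leb}\times Q$.

The sender samples with density $t=A_s(z)/Q(z)$ and transmits the first component. The receiver, on seeing $y$, samples with density $g_y(x,\omega)/m_y(\nu)\ge g_y(x,\omega)$ and outputs the last component.

The sender's sample has law $P_X\times\mathrm{Leb}\times A_s$. Given $x$, the channel output is independent of the shared randomness. Conditioned on the sender's sample and on $y$, the two samples therefore agree with probability at least $g_y/(g_y+t)$. Averaging gives
$$(N'\circ W)_s(z)\ge A_s(z)G_\nu(t)\ge(1-\varepsilon)^2A_s(z)G(t).\qquad∎$$

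#### 4.2.1 Total variation distance

Let $N$ attain $\sigma=\mathrm{Succ}^{\rm NS}_{\rm TV}>0$, and write $P=N\circ W$. Let $A_s$ be the normalization of $\min\{T_s,P_s\}$, so that $\sigma A_s\le\min\{T_s,P_s\}$.

Fix $P_S$ and apply Proposition 6 with $\psi(v)=(1-v/\sigma)_+$, whose integral is $\sigma/2$. The overlap of $T_s$ and $(N'\circ W)_s$ is at least $(1-\varepsilon)^2$ times
$$\sum_zA_s(z)\min\{\sigma,v\}=\sigma-\sum_z\sigma A_s(z)\psi(v)\ge\sigma-\sum_zP_s(z)\psi(v).$$
The $P_S$-average of the right side is at least $\sigma/2$. Now let $\varepsilon\to0$. The overlap is concave in $N'$ and the SR schemes form a polytope. The minimax theorem therefore gives a single scheme with overlap at least $\sigma/2$ for every $s$. This completes the proof of Theorem 3. ∎

#### 4.2.2 Purified distance and Rényi measures

Let $N$ attain $\mathrm{Succ}^{\rm NS}_\alpha$, and write $P=N\circ W$. Put $\kappa'=\min\{\kappa,1\}$. Fix $\lambda>0$ and $P_S$, and apply Proposition 6 with the convex decreasing function
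$$\psi(v)=(v^{\kappa'}+\lambda)^{-1/\kappa'} .$$
Since $G$ is continuous and positive, Brouwer's theorem gives for each $s$ a distribution $A_s$ with
$$A_s(z)=\frac{T_s(z)v(s,z)^\kappa}{u_s^\kappa},\qquad u_s=\Big(\sum_zT_s(z)v(s,z)^\kappa\Big)^{1/\kappa},$$
where $v=G(A_s/Q)$. Using $(1+\kappa)(1-\alpha)=\kappa$ and part 1 of the proposition, we get
$$S_\alpha(T_s,(N'\circ W)_s)\ge(1-\varepsilon)^2u_s. \tag{8}$$
On the other hand, Hölder's inequality and then Minkowski's inequality in $L^{\kappa/\kappa'}(T_s)$ give
$$\mathrm{Succ}^{\rm NS}_\alpha\le\Big(\sum_zT_s(z)\psi(v)^{-\kappa}\Big)^{1/\kappa}\sum_zP_s(z)\psi(v)\le\frac1{\psi(u_s)}\sum_zP_s(z)\psi(v).$$
Combine this with (8) and part 2, and let $\varepsilon\to0$. For every $P_S$ we obtain
$$\mathrm{Succ}^{\rm NS}_\alpha\cdot\min_{N'\in\rm SR}\sum_sP_S(s)\,\psi\big(S_\alpha(T_s,(N'\circ W)_s)\big)\le\int_0^1\psi .$$
Each summand is convex in $N'$, so the minimax theorem gives $\mathrm{Succ}^{\rm NS}_\alpha\,\psi(\mathrm{Succ}^{\rm SR}_\alpha)\le\int_0^1\psi$. Optimizing over $\lambda$ yields
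$$\mathrm{Succ}^{\rm NS}_\alpha\le\Phi_{\kappa'}(\mathrm{Succ}^{\rm SR}_\alpha)\le\Phi_{\kappa'}(\mathrm{Succ}^{\rm EA}_\alpha).$$
This completes the proof of Theorem 4. ∎

## 5 Memoryless channels

Let $W$ be the binary erasure channel with erasure probability $1/2$, and let $T=\mathrm{id}_2\times W$. The ratio of their capacities is $1/3$.

**Theorem 7.** *Fix $r\in(1/3,1/2)$, and put*
$$E(r)=r\ln\frac{8r^2}{1-r^2}-\ln\frac{1+r}{2(1-r)},\qquad \gamma=\frac12\log_2\frac{1-r}r\in\big(0,\tfrac12\big).$$
*For the conversion $W^{\times n}\to T^{\times\lceil rn\rceil}$, as $n\to\infty$,*
$$F^{\rm NS}=\Theta(e^{-nE(r)}),\qquad F^{\rm SR}=\Theta(n^{-\gamma}e^{-nE(r)}),\qquad F^{\rm EA}=\Theta(n^{-\gamma}e^{-nE(r)}).$$

Throughout this section, the positive constants $c,C$ depend only on $r$. Let $m=\lceil rn\rceil$. Write $s=(s',s'')\in\{0,1\}^m\times\{0,1\}^m$, where $s'$ is the noiseless part.

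The *level* of an output is its number of unerased bits. The resource and target levels have laws $a_j=2^{-n}\binom nj$ and $b_k=2^{-m}\binom m{k-m}$. Put $t=2r/(1-r)=2^{1-2\gamma}\in(1,2)$, and define tilted distributions $\tilde a_j\propto a_jt^j$ and $\tilde b_k\propto b_kt^{-k}$. Then
$$a_jb_k=\Lambda\,t^{k-j}\,\tilde a_j\tilde b_k,\qquad \Lambda=\Big(\frac{1+t}2\Big)^n\Big(\frac{1+t}{2t^2}\Big)^m=\Theta(e^{-nE(r)}). \tag{9}$$

Both tilted laws are binomial up to a shift. Their means $nt/(1+t)$ and $m(2+t)/(1+t)$ differ by $O(1)$. By Stirling's formula, all their masses are at most $C/\sqrt n$, and the masses within $\sqrt n$ of the mean are at least $c/\sqrt n$ for large $n$.

### 5.1 Converse

For NS schemes we use [2, Proposition 5]. In terms of the Rényi capacities $I_\beta$, it gives for all $n$ and $1<p<2$
$$-\frac1n\ln F^{\rm NS}\ge\frac{2-p}p\Big(rI_{p/2}(T)-I_{p/(2(p-1))}(W)\Big).$$
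For both of our channels, $I_\beta=\frac\beta{\beta-1}\ln\mathbb E\,2^{k(\beta-1)/\beta}$, where $k$ is the level of one use. Choosing $(2-p)/p=\log_2t$ gives $F^{\rm NS}\le e^{-nE(r)}$.

Now fix an EA scheme and let $s$ be uniform. Let $q_{j,k}$ be the probability, given resource level $j$, that the output has level $k$ and agrees with $s$ on its unerased bits. The following proposition limits the number of levels at which a scheme can be efficient.

**Proposition 8.** *Let $\theta=0.99$. For all integers $u$ and $d\ge1$,*
$$q_{j,j+u}\le2^{-u},\qquad \sum_j\tilde a_j\,q_{j,j+u}\le C\Big(\frac d{\sqrt n}+2^{-u}\theta^{d/8}\Big).$$

We first deduce the converse. Let $u_0=\frac12\log_2n$ and $\pi_u=\sum_j\tilde a_jq_{j,j+u}$. For $u\ge u_0$, we have $\pi_u\le2^{-u}$. For $u<u_0$, taking $d$ to be a large constant times $1+u_0-u$ gives $\pi_u\le C(1+u_0-u)2^{-u_0}$.

By Cauchy–Schwarz and (9), the square root of the worst-case fidelity is at most
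$$\sum_k\Big(b_k\sum_ja_jq_{j,k}\Big)^{1/2}\le\sqrt\Lambda\sum_ut^{u/2}\sum_j\big(\tilde b_{j+u}\tilde a_jq_{j,j+u}\big)^{1/2}\le\sqrt\Lambda\sum_u\sqrt{t^u\pi_u}.$$
Since $1<t<2$, the bounds on the terms decay geometrically on both sides of $u_0$. Hence $F^{\rm EA}\le C\Lambda(t/2)^{u_0}=C\Lambda n^{-\gamma}$.

To prove Proposition 8, let $J_0\subset J_1\subset\dots\subset J_n=[n]$ be a uniformly random chain with $|J_i|=i$. Call an operator-valued function *$i$-local* if it depends only on the chain, $s'$ and $x_{J_i}$. Let $\mathsf E_i$ denote the uniform average over the bits of $x$ outside $J_i$. We use two positive functionals,
$$\langle O\rangle=\mathbb E_{\rm chain}\mathbb E_s\sum_x\mathrm{Tr}[\rho_{s,x}O],\qquad \tau(O)=\mathbb E_{\rm chain}\sum_{s'}\mathrm{Tr}[\rho\,\mathsf E_0O],$$
the second for functions that do not depend on $s''$. The next lemma is an operator version of the usual Fourier argument for small-set expansion on the cube.

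**Lemma 9.** *Let $0\le R\le1$ be $i$-local and depend on the chain only through $J_i,\dots,J_n$. Suppose that $\mathsf E_0R\le2^{-m/2}$ and $\sum_{s'}\mathsf E_0R\le1$. Then $\tau((\mathsf E_{i-\ell}R)^2)\le2\theta^\ell$ for $0\le\ell\le i$.*

*Proof.* Expand $R=\sum_{A\subset J_i}\hat R(A)\chi_A(x)$ in characters. By Parseval's identity,
$$\tau((\mathsf E_{i-\ell}R)^2)=\mathbb E\sum_{s'}\sum_{A\subset J_i}\mathrm{Tr}[\rho\hat R(A)^2]\,\Pr[A\subset J_{i-\ell}\mid J_i].$$
For $|A|>n/100$, the probability is at most $\theta^\ell$. These terms contribute at most $\theta^\ell\tau(R^2)\le\theta^\ell$.

There are at most $2^{n/12}$ smaller sets, because the binary entropy of $0.01$ is below $1/12$. For each of them, Cauchy–Schwarz gives $\hat R(A)^2\le\|\mathsf E_0R\|\,\mathsf E_0R$. Since $m\ge n/3$, they contribute at most $2^{n/12-m/2}\le2^{-n/12}\le\theta^\ell$. ∎

*Proof of Proposition 8.* Consider the receiver's POVM on seeing $(J_j,x_{J_j})$. Let $B_j$ be the sum of its elements over the outputs of level $j+u$ that agree with $s$. Let $P_j$ be the sum over the outputs of level $j+u$ whose noiseless part is $s'$. Then $q_{j,j+u}=\langle B_j\rangle$, the function $P_j$ is $j$-local, and
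$$0\le B_j\le P_j\le1,\qquad \mathbb E_{s''}B_j=2^{m-j-u}P_j,\qquad \sum_{s'}\mathsf E_0P_j\le1. \tag{10}$$
The sum of $\rho_{s,x}$ over all $x$ with a given $x_{J_j}$ is at most $\rho$. Hence (10) implies
$$\langle O^\dagger B_jO\rangle\le2^{-u}\tau(O^\dagger P_jO)\qquad\text{for every $j$-local }O. \tag{11}$$
Taking $O=1$ proves the first claim.

**Step 1: Pruning.** Fix $j$. We repeatedly conjugate the current $B_j$ and $P_j$ by $1-\Theta$, where $\Theta$ is a spectral projector of $\mathsf E_iP_j$ for some $i\le j$. Such a step decreases $\mathsf E_iP_j$, and hence $\mathsf E_0P_j$. It therefore preserves (10) and (11). It lowers $\langle B_j\rangle^{1/2}$ by at most $\langle\Theta B_j\Theta\rangle^{1/2}$.

First take $\Theta=\{\mathsf E_0P_j>2^{-m/2}\}$. This projector does not depend on $x$, so
$$\langle\Theta B_j\Theta\rangle\le\langle\Theta\rangle\le2^{m/2}\langle\mathsf E_0P_j\rangle\le2^{-m/2}.$$
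From now on, $\mathsf E_0P_j\le2^{-m/2}$.

Next, for $\ell=d,2d,4d,\dots$ with $\ell\le j$, in this order, take $R'=\mathsf E_{j-\ell}P_j$ and $\Theta=\{R'>\theta^{\ell/4}\}$. Let $\ell^-\le\ell/2$ be the preceding value of $\ell$, or $0$ at the start. The current $P_j$ depends on the chain only through $J_{j-\ell^-},\dots,J_j$. Lemma 9 therefore applies to $\mathsf E_{j-\ell^-}P_j$ and gives $\tau(R'^2)\le2\theta^{\ell/2}$. By (11),
$$\langle\Theta B_j\Theta\rangle\le2^{-u}\tau(\Theta R'\Theta)\le2^{-u}\theta^{-\ell/4}\tau(R'^2)\le2^{1-u}\theta^{\ell/4}.$$
After this step, $\mathsf E_{j-\ell}P_j\le\theta^{\ell/4}$. Later projectors are $(j-\ell)$-local, so they preserve this bound.

Call the final operators $B'_j,P'_j$. Summing the losses, and rounding $\ell$ down to the nearest scale used, we obtain
$$\langle B_j\rangle\le C\big(\langle B'_j\rangle+2^{-m/2}+2^{-u}\theta^{d/4}\big),\qquad \mathsf E_{j-\ell}P'_j\le\theta^{\ell/8}\quad(d\le\ell\le j), \tag{12}$$
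where $B_j$ is the original operator.

**Step 2: Telescoping.** Let $w_j=\tilde a_j/\max_i\tilde a_i\le1$. Define
$$U_j=\sum_{i\le j}w_iP'_i,\qquad \Pi_j=U_j(1+U_j)^{-1},\qquad \Gamma_j=\Pi_j-\Pi_{j-1},$$
with $\Pi_j=0$ for $j<0$. The $\Gamma_j$ are positive and $j$-local, and they sum to at most $1$. We split
$$1=(1-\Pi_j)+(\Pi_j-\Pi_{j-d})+\Pi_{j-d}$$
and bound $\sum_jw_j\langle OB'_jO\rangle$ for each of the three parts $O$.

For the first part, use
$$(A+H)^{-1}H(A+H)^{-1}\le A^{-1}-(A+H)^{-1}\qquad(A>0,\ H\ge0),$$
which follows on conjugating by $A+H$. With $A=1+U_{j-1}$ and $H=w_jP'_j$, it gives $w_j(1-\Pi_j)B'_j(1-\Pi_j)\le\Gamma_j$. The first part thus contributes at most $1$.

The second part contributes at most $\sum_j\langle\Pi_j-\Pi_{j-d}\rangle\le d$.

For the third part, (12) and locality give $\tau(\Gamma_{j-\ell}P'_j\Gamma_{j-\ell})\le\theta^{\ell/8}\tau(\Gamma_{j-\ell})$ for $d\le\ell\le j$. By (11), the triangle inequality and Cauchy–Schwarz, its contribution is at most
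$$2^{-u}\sum_j\Big(\sum_{\ell=d}^j\theta^{\ell/16}\tau(\Gamma_{j-\ell})^{1/2}\Big)^2\le C2^{-u}\theta^{d/8}\tau(\Pi_n)\le C2^{-u}\theta^{d/8}\sum_iw_i .$$
The last step uses $\Pi_n\le U_n$ and $\tau(P'_i)\le1$.

The sum $\sum_jw_j\langle B'_j\rangle$ is at most three times the total of these contributions. Multiplying by $\max_i\tilde a_i\le C/\sqrt n$ and applying (12) proves the proposition. ∎

### 5.2 Achievability

**Non-signaling assistance.** Choose $x$ uniformly. Suppose that $y$ has unerased set $J$ of size $j\in[m,2m]$. Select the $m$ noiseless target positions and $j-m$ uniformly random other positions. Output the bits of $s$ in these positions, added modulo two to the string $x_J\oplus y_J$, and erase the rest. For other values of $j$, output a fixed string.

For each fixed $y$, the string $x_J\oplus y_J$ is uniform, so the scheme is NS. When the scheme is connected to $W^{\times n}$, this string vanishes. Hence, by (9),
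$$\sqrt{F^{\rm NS}}\ge\sum_k\sqrt{a_kb_k}=\sqrt\Lambda\sum_k\sqrt{\tilde a_k\tilde b_k}\ge c\sqrt\Lambda .$$

**Shared randomness.** Let $u=\lfloor\frac12\log_2n\rfloor$. Let $A_s(z)=\tilde b_k/\binom m{k-m}$ for every $z$ of level $k$ that agrees with $s$, and let $A_s(z)=0$ otherwise. Apply Lemma 1 to pairs $(x,z)$.

The sender samples a uniform $x$ and an independent $z\sim A_s$, and transmits $x$. At level $j$, the receiver samples uniformly among the pairs in which $x$ agrees with $y$ and $z$ has level $k=j+u$, and outputs $z$. If there are no such pairs, the output is arbitrary.

The number of these pairs is $2^{n-j}2^k\binom m{k-m}$. On each of them, the ratio of the sender's probability to the receiver's is at most $2^u\tilde b_k\le C$. The synthesized channel is therefore at least $c\,a_{k-u}A_s(z)$ on outputs of level $k$. By (9),
$$\sqrt{F^{\rm SR}}\ge c\sum_k\sqrt{b_k\tilde b_ka_{k-u}}=c\sqrt{\Lambda t^u}\sum_k\tilde b_k\sqrt{\tilde a_{k-u}}\ge c\sqrt{\Lambda t^un^{-1/2}}\ge c\sqrt{\Lambda n^{-\gamma}} .$$
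Since $F^{\rm SR}\le F^{\rm EA}$, this completes the proof of Theorem 7. ∎

## 6 Conclusion

For classical channels, the agreement of the SR, EA and NS exponents in [2] follows from one-shot inequalities that need no memorylessness. The worst-case loss is exactly a factor of two under the TV distance with shared randomness. It is logarithmic under the purified distance, even with entanglement, and for memoryless channels it can change the polynomial prefactor.

Three questions remain open here: the optimal TV constant between EA and NS, the exact curve for Rényi orders below $1/2$, and the prefactors for general pairs of memoryless channels.
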